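# Emulating ReLU Networks with One Type of Spiking Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spiking neural networks compute with the timing of spikes, and a basic test of their expressive power is whether they can reproduce conventional networks. For the Spike Response Model with linear response, Singh, Fono and Kutyniok showed that a ReLU network of depth $L$ and width $d$ is realized exactly, on any cube, by a spiking network with $3L-2$ layers and $(3L-2)(d+1)+d$ neurons. We give a short, self-contained proof of this theorem. It consists of one lemma on a neuron whose weights sum to one, and one induction over the layers. It needs no calculus of networks and no two-layer subnetwork for the ReLU. The same proof shows that $2L-1$ layers and $2L(d+1)-1$ neurons suffice.

**Keywords:** Expressivity, Spiking Neural Networks, ReLU Networks, Temporal Coding, Exact Emulation

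## 1. Introduction

In a spiking neural network (SNN) with temporal coding, a real number is represented by the moment at which a neuron fires. Neurons do not wait for each other, so a neuron may fire before some of its inputs have arrived. This makes it delicate to compare SNNs with artificial neural networks (ANNs), in which every layer sees the whole output of the previous one.

Several works have made this comparison. Maass (1997) computed weighted sums in temporal coding and used them to simulate sigmoidal networks. Stanojevic et al. (2023) converted ReLU networks exactly into integrate-and-fire networks in which an external pulse forces silent neurons to fire. Neuman et al. (2024) proved approximation results for SNNs with positive weights and affine encoders and decoders. Singh et al. (2023, Theorem 11) established exact emulation of ReLU networks, with explicit size, by SNNs under the linear Spike Response Model (LSNNs). Their theorem transfers the approximation theory of ReLU networks to this model; see Fono et al. (2025) for a survey.

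Their proof is the only one we know for this theorem. It develops concatenation and parallelization of LSNNs, builds a two-layer network for the ReLU, and assembles the pieces in five steps while adding and removing auxiliary neurons. We show that this machinery can be avoided.

**Contributions.**

- **A shorter proof.** We write the ANN in terms of the reflected activation $y\mapsto\max(0,1-y)$, which only changes its weights and biases. A neuron whose weights sum to one computes this activation for one choice of parameters, and computes an affine function when its threshold is high. Every affine map and every activation thus becomes one spiking layer of the same form.
- **A smaller network.** The proof works for every depth $K\ge 2L-1$. The choice $K=3L-2$ gives the original theorem with its exact counts. The choice $K=2L-1$ saves $L-1$ layers and $(L-1)(d+1)$ neurons.

Both modes of operation of the neuron appear in earlier work, as detailed in Section 4. Our contribution is the way they are combined.

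**Outline.** Section 2 fixes the model and Section 3 states the result. Section 4 compares the argument with earlier ones. The complete proof is in Appendix A.

## 2. Spiking neural networks

We work in the setting of Singh et al. (2023). Throughout, $\sigma(t)=\max(0,t)$ acts componentwise on vectors, $\mathbf 1$ is the all-ones vector, and $e_i$ is the $i$-th unit vector.

### 2.1. Spiking neurons with linear response

**Definition 1.** An *LSNN* $\Phi$ consists of an input layer followed by $L(\Phi)$ further layers, with $N(\Phi)$ neurons in total, inputs included. Each non-input neuron $v$ has a threshold $\theta_v>0$. It also has a weight $w_{uv}\in\mathbb R$ and a delay $d_{uv}\ge0$ for each neuron $u$ of the preceding layer. Given the firing times $t_u$ of that layer, the *potential* and the *firing time* of $v$ are

$$
P_v(t)=\sum_u w_{uv}\,\sigma(t-t_u-d_{uv}),\qquad t_v=\min\{t\in\mathbb R: P_v(t)\ge\theta_v\}. \tag{1}
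$$

We require $\sum_u w_{uv}>0$ for every such $v$.

The potential is continuous, vanishes before the first spike arrives, and tends to $+\infty$. Hence $t_v$ exists and is the first time at which $P_v=\theta_v$. The form of the potential and the condition on the weights are Assumptions I and II of Singh et al. (2023).

### 2.2. Realizations of ANNs and LSNNs

**Definition 2.** A *ReLU-ANN* $\Psi$ of depth $L$ and width $d$ is given by affine maps $A_1,\dots,A_L:\mathbb R^d\to\mathbb R^d$. It has $N(\Psi)=(L+1)d$ neurons, and its *realization* is

$$
\mathcal R_\Psi=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_1 .
$$

**Definition 3.** A layer of $n+1$ spiking neurons *carries $x\in\mathbb R^n$ at time $T$* if its neurons fire at

$$
T+x_1,\ \dots,\ T+x_n,\ T .
$$

We call the last neuron the *clock*. An LSNN *realizes* a map $f$ on $[a,b]^d$ if there are constants $t_{\rm in}<t_{\rm out}$ with the following property: whenever the input layer carries $x\in[a,b]^d$ at time $t_{\rm in}$, the vector of output firing times is $t_{\rm out}\mathbf 1+f(x)$.

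**Remark 4.** The input clock is the auxiliary input neuron that Singh et al. (2023, Appendix A.4) use and include in their count. We count it too. It cannot be omitted, because shifting all input spikes by $s$ shifts all output spikes by $s$.

## 3. Main result

The last assertion of the following theorem is Theorem 11 of Singh et al. (2023).

**Theorem 5.** *Let $\Psi$ be a ReLU-ANN of depth $L\ge1$ and width $d\ge 1$, and let $[a,b]^d$ be a cube. For every integer $K\ge 2L-1$, the map $\mathcal R_\Psi$ is realized on $[a,b]^d$ by an LSNN $\Phi$ with*

$$
L(\Phi)=K\qquad\text{and}\qquad N(\Phi)=K(d+1)+d .
$$

*In particular, it is realized by an LSNN with*

$$
L(\Phi)=3L-2\qquad\text{and}\qquad N(\Phi)=N(\Psi)+L(2d+3)-(2d+2).
$$

**Sketch of proof.** Set $\rho(y)=\sigma(\mathbf 1-y)$. Since $\sigma\circ A_\ell=\rho\circ(\mathbf 1-A_\ell)$, the map $\mathcal R_\Psi$ is a composition of $2L-1$ maps, each of which is affine or equal to $\rho$. Appending identities gives $K$ such maps. Each is computed by one layer of $d$ neurons and a clock. For an affine map, high thresholds make the neurons wait for all their inputs. For $\rho$, the clock alone would make a neuron fire at a fixed time, and an inhibitory spike postpones the firing exactly when it arrives before that time. ∎

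**Remark 6.** Singh et al. (2023, Appendix A.3) show that one neuron cannot realize $\sigma$ when inputs and outputs are encoded in the same way. This does not conflict with our construction. We use the same encoding in every layer, and our neurons realize $\rho$ instead of $\sigma$.

**Remark 7.** The construction applies unchanged to an ANN with varying widths $N_0,\dots,N_L$. It then gives $2L-1$ layers and $N_0+1+2\sum_{\ell=1}^{L-1}(N_\ell+1)+N_L$ neurons. It also applies if the response is linear only for a sufficiently long finite time $\delta$ after a spike arrives. Indeed, for inputs in the cube all firing times lie in one bounded interval. If $\delta$ exceeds its length, then (1) holds for each neuron until it fires.

## 4. Discussion

The closest argument is that of Singh et al. (2023), and both parts of our Lemma 8 have counterparts there.

- Part (a) is Step 2 of their proof. The idea of computing a weighted sum once all spikes have arrived, with an auxiliary neuron normalizing the total weight, goes back to Maass (1997). The same normalization occurs in Stanojevic et al. (2023, Section 2.3.3). We exclude early firing by the Lipschitz continuity of $\sigma$, which covers all orders of arrival at once.
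- The neuron in part (b) is a rescaling of their neuron with weights $(-\tfrac12,1)$. They observe that it realizes $\sigma$ if input and output are encoded with opposite signs. Their concatenation requires matching encodings, so they stack two such neurons to obtain a ReLU block.

The simplification comes from never building that block. We move the reflection into the adjacent affine map, a routine operation on ANNs, before any spiking neuron is introduced. Each remaining factor needs only one layer, and every layer maintains the same invariant: it carries the current vector relative to its own clock. This removes the two-layer case analysis, the concatenation and parallelization lemmas, the matching of reference times between subnetworks, and the merging of duplicate auxiliary neurons. Since the layers have equal size, the neuron count is immediate.

The conversion of Stanojevic et al. (2023) uses only one spiking neuron per ReLU. There the rectification comes from an external current pulse, which model (1) does not provide, so their result does not give Theorem 5.

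**Limitations.** We do not claim that depth $2L-1$ is optimal. As in the original theorem, the model is noise-free, negative weights are allowed, and the thresholds depend on the input cube.

## References

A. Fono, M. Singh, E. Araya, P. C. Petersen, H. Boche, and G. Kutyniok. Sustainable AI: Mathematical foundations of spiking neural networks. arXiv:2503.02013, 2025.

W. Maass. Fast sigmoidal networks via spiking neurons. *Neural Computation*, 9(2):279–304, 1997.

A. M. Neuman, D. Dold, and P. C. Petersen. Stable learning using spiking neural networks equipped with affine encoders and decoders. arXiv:2404.04549, 2024.

M. Singh, A. Fono, and G. Kutyniok. Expressivity of spiking neural networks. arXiv:2308.08218, 2023.

A. Stanojevic, S. Woźniak, G. Bellec, G. Cherubini, A. Pantazi, and W. Gerstner. An exact mapping from ReLU networks to spiking neural networks. *Neural Networks*, 168:74–88, 2023. Section numbers refer to arXiv:2212.12522.

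## Appendix A. Proofs

**Outline.** Section A.1 computes the firing time of one neuron, and Section A.2 proves Theorem 5. Only the definitions of Section 2 are assumed.

### A.1. A spiking neuron whose weights sum to one

Consider a layer of $n$ neurons and a clock. For $c\in\mathbb R^n$ and $\theta>0$, let $v(c,\theta)$ be the neuron in the next layer with threshold $\theta$, zero delays, weight $c_i$ from the $i$-th neuron, and weight $1-\sum_i c_i$ from the clock. Its weights sum to one, so it is admissible in Definition 1.

**Lemma 8.** *Suppose that the layer carries $y\in\mathbb R^n$ at time $T$.*

*(a) If $c=0$ or $\theta>(1+\|c\|_1)\|y\|_\infty$, then $v(c,\theta)$ fires at $T+\theta+\langle c,y\rangle$.*

*(b) The neuron $v(-e_i,2)$ fires at $T+1+\sigma(1-y_i)$.*

**Proof.** By shifting time we may assume $T=0$. The potential of $v(c,\theta)$ is then

$$
P(t)=\sigma(t)+\sum_{i=1}^n c_i\big(\sigma(t-y_i)-\sigma(t)\big).
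$$

(a) If $c=0$, then $P=\sigma$ and the claim is clear. Otherwise put $r=\|y\|_\infty$. Since $\sigma$ is $1$-Lipschitz, $P(t)\le r+\|c\|_1r<\theta$ for $t\le r$. For $t\ge r$ we have $P(t)=t-\langle c,y\rangle$. So $P$ first reaches $\theta$ at $t=\theta+\langle c,y\rangle$.

(b) Here $P(t)=2\sigma(t)-\sigma(t-y_i)$. This is nonpositive for $t\le0$ and equals $\min\{2t,\,t+y_i\}$ for $t\ge0$. So $P(t)\ge2$ if and only if $t\ge\max\{1,\,2-y_i\}=1+\sigma(1-y_i)$. ∎

### A.2. Realizing ReLU networks layer by layer

**Proof of Theorem 5.**

**Step 1: Rewriting the ANN.** Let $\rho(y)=\sigma(\mathbf 1-y)$, so that $\sigma\circ A_\ell=\rho\circ(\mathbf 1-A_\ell)$. Then $\mathcal R_\Psi=g_K\circ\cdots\circ g_1$, where

$$
(g_1,\dots,g_K)=(\mathbf 1-A_1,\ \rho,\ \dots,\ \mathbf 1-A_{L-1},\ \rho,\ A_L,\ \underbrace{\mathrm{id},\dots,\mathrm{id}}_{K-(2L-1)}).
$$

Each $g_k$ is affine or equals $\rho$. Put $h_0=\mathrm{id}$ and $h_k=g_k\circ h_{k-1}$.

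**Step 2: One layer per map.** We construct layers $0,\dots,K$ such that, for every $x\in[a,b]^d$, layer $k$ carries $h_k(x)$ at a time $T_k$ that does not depend on $x$. The input layer does so with any fixed $T_0=t_{\rm in}$. Suppose that layer $k-1$ has been constructed.

- Let $g_k$ be affine, with components $y\mapsto\langle c^j,y\rangle+s_j$. Since $h_{k-1}$ is continuous, there is an $r$ with $\|h_{k-1}(x)\|_\infty\le r$ on the cube. Choose $M>0$ such that $M+s_j>(1+\|c^j\|_1)r$ for all $j$. Take the neurons $v(c^j,M+s_j)$ for $j=1,\dots,d$, and the clock $v(0,M)$. By Lemma 8(a), they carry $h_k(x)$ at time $T_k=T_{k-1}+M$.
- Let $g_k=\rho$. Take the neurons $v(-e_j,2)$ for $j=1,\dots,d$, and the clock $v(0,1)$. By Lemma 8, they carry $h_k(x)$ at time $T_k=T_{k-1}+1$.

Delete the clock of layer $K$ and set $t_{\rm out}=T_K>t_{\rm in}$. The resulting LSNN realizes $h_K=\mathcal R_\Psi$ on $[a,b]^d$. It has depth $K$ and $(K+1)(d+1)-1=K(d+1)+d$ neurons.

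Finally, $K=3L-2$ is admissible because $3L-2\ge2L-1$, and

$$
(3L-2)(d+1)+d=(L+1)d+L(2d+3)-(2d+2).
$$

Since $N(\Psi)=(L+1)d$, this is the stated count. ∎
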